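# Private Nash Equilibria in Large Games: Minimax Rates for Finite Type Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator that computes a Nash equilibrium under joint differential privacy makes it approximately optimal for players to report their types truthfully and follow its advice. Such algorithms have been obtained for congestion and aggregative games, and it was left open whether small influence between players suffices without this structure. We study arbitrary $n$-player games with $k$ actions, a finite type space $\mathcal T$, and pairwise influence at most $\lambda$. We first analyze a mechanism that publishes the signal with the best trade-off between information and privacy cost. Under $\rho$-concentrated privacy, it finds an approximate pure Nash equilibrium in every such game, with error linear in $\ln|\mathcal T|$. We then add a second information term to the trade-off and reduce each player's expected regret to $\widetilde O\big(\lambda\sqrt{n\ln|\mathcal T|\ln k/\rho}\big)$. For $\lambda=O(1/n)$ and fixed $k$, the error vanishes even when each type has $o(n/\log n)$ bits. Finally, we prove a lower bound that determines the minimax error up to an absolute constant when $n\le|\mathcal T|\le k$.

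## 1 Introduction

In markets, routing systems and other interactions among many agents, each participant knows her own preferences and little about the others. A mediator can help by collecting reported preferences, called types, and recommending an equilibrium of the reported game. However, equilibria can be unstable functions of the reports. A single report may move the selected equilibrium, which both exposes that report and creates a reason to falsify it.

Kearns et al. (2014) proposed *joint differential privacy* as the appropriate notion of stability. It requires that the recommendations to all other players reveal little about any one type. They showed that correlated equilibria can be computed under this constraint in every *large* game, that is, whenever one player's action changes another player's utility by at most a small amount $\lambda$. This yields a mediator that must be able to verify types. Computing a *Nash* equilibrium privately removes the need for verification and yields what is called a *weak mediator* (Rogers and Roth, 2014).

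**Private Nash equilibria.** Private algorithms for Nash equilibria were given for congestion games (Rogers and Roth, 2014) and for aggregative games (Cummings et al., 2015). The first uses a potential function, and the second searches over a low-dimensional statistic of the actions. A general game has neither. Cummings et al. (2015) asked whether a private algorithm exists for general large games, regardless of running time, and whether these games have weak mediators.

**The role of the type space.** We address this question for finite type spaces and ask how the error depends on $n$, the number of actions $k$, and the type length $\ln|\mathcal T|$. The dependence on the last two matters because an action may be a route or a bundle, and a type may be the parameter vector of a utility model. The closest published bound for general games concerns the weaker notion of correlated equilibrium. Up to lower-order logarithms, it scales as $\lambda\sqrt n\,\ln k\,\ln^{3/2}|\mathcal T|$ (Kearns et al., 2014, 2015).

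**Our approach.** By the minimax theorem, it is enough to handle types drawn from an arbitrary, possibly correlated, prior. We publish the signal that maximizes mutual information with the types minus a multiple of its privacy cost. After this announcement, no private query gains information at a high rate. We show that this property forces Lipschitz functions of the action profile to concentrate. An equilibrium against the public forecast therefore remains an approximate equilibrium once the types are realized.

This first method pays for the type length twice: once for learning about the profile, and once because each player's utility function is private. To remove the second payment, we also reward the announcement for information about a single player. A chaining argument then shows that a player with large regret would have given the mediator an inexpensive way to collect more of this reward.

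**Contributions.** Let $b=\ln(n|\mathcal T|)$. Our results are the following.

- For every $\lambda$-large game, we give a $\rho$-concentrated jointly private mechanism whose expected *maximum* regret is $O\big(\lambda\sqrt{nb(b+\ln k)/\rho}\big)$.
- We reduce each player's expected regret to $O\big(\lambda\sqrt{nb\ln k\,\ln(2+b/\ln k)/\rho}\big)$. For $\lambda=O(1/n)$ and fixed $k$, this gives private approximate Nash equilibria and weak mediators whenever $b=o(n/\log n)$.
- We prove a lower bound that matches the first result up to an absolute constant when $n\le|\mathcal T|\le k$. The same construction gives a lower bound under $(\varepsilon,\delta)$-privacy and rules out nontrivial accuracy for $\delta=0$ and small $\varepsilon$.

The upper bounds are information-theoretic, and we make no claim of computational efficiency. They extend to infinite type spaces through covering numbers, but they give no guarantee for unrestricted types.

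## 2 Related work

**Private equilibrium computation.** Kearns et al. (2014, 2015) compute correlated equilibria by running no-regret learners on privatized utilities. They also show that error of order $\lambda\sqrt n$ is necessary, up to logarithms. For $d$-dimensional aggregative games, Cummings et al. (2015) obtain Nash equilibria with error $\widetilde O(\lambda(\sqrt{n\varepsilon}+d)/\varepsilon)$. Their algorithm permits unrestricted types and is efficient for constant $d$, so our results do not subsume it. Our main mechanisms follow the billboard model of Hsu et al. (2014), in which each recommendation depends only on a differentially private public message and the player's own type.

**Ex-post robustness.** Kalai (2004) showed that Bayesian equilibria of large semi-anonymous games with independent types are approximately ex-post Nash. Azrieli and Shmaya (2013) used concentration to obtain approximate pure equilibria in Lipschitz games, and we use their rounding argument. Independence is unavailable to us, since the least favorable prior can be arbitrarily correlated.

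**Query release and measure decomposition.** The median mechanism (Roth and Roughgarden, 2010) and private multiplicative weights (Hardt and Rothblum, 2010) charge privacy cost to progress in learning the dataset. Our announcement uses the same principle, with progress measured by mutual information. Conditioning on a signal of limited information to obtain concentration or weak correlation appears, without privacy, in Raghavendra and Tan (2012), Austin (2018) and Eldan (2020). Our concentration lemma has the form of the bias bound of Russo and Zou (2016), and its proof resembles Herbst's argument (Ledoux, 2001). Chaining with mutual information was developed by Asadi et al. (2018).

**Lower bounds.** Our construction combines reconstruction from Hadamard queries (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008) with Lipschitz queries defined on a code, a device used by De (2012). Simulating queries by additional players goes back to Kearns et al. (2014).

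## 3 Setting

A game has $n\ge2$ players, an action set $A$ of size $k\ge2$, and a finite type space $\mathcal T$ with $|\mathcal T|\ge2$. Player $i$ with type $s$ has utility $u_i(s;a)\in[0,1]$ at the profile $a\in A^n$. The functions $u_i$ are public and the type profile $t\in\mathcal T^n$ is private. For $\lambda>0$, the game is *$\lambda$-large* if
$$|u_i(s;a)-u_i(s;a')|\le\lambda$$
for all $i,s$ whenever $a$ and $a'$ differ only in one coordinate $j\ne i$. A player's effect on her own utility is not restricted.

**Regret and error.** The ex-post regret of player $i$ is
$$\mathrm{Reg}_i(t,a)\triangleq\max_{c\in A}u_i(t_i;c,a_{-i})-u_i(t_i;a).$$
A profile is an $\alpha$-approximate pure Nash equilibrium if all regrets are at most $\alpha$. A mechanism $M$ maps $t$ to a random profile, and we consider two errors:
$$\mathrm{err}(M)\triangleq\max_{t,i}\mathbb E\,\mathrm{Reg}_i(t,M(t)),\qquad \mathrm{err}_\infty(M)\triangleq\max_t\mathbb E\max_i\mathrm{Reg}_i(t,M(t)).$$
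Clearly $\mathrm{err}\le\mathrm{err}_\infty$. The law of $M(t)$ is always an $\mathrm{err}(M)$-approximate correlated equilibrium. Ex-post regret is more demanding, because the deviation may depend on all realized actions.

**Privacy.** Two distributions are *$\rho$-close* if their Rényi divergences of order $\gamma$, in both directions, are at most $\rho\gamma$ for every $\gamma>1$. A randomized map on a product space is *$\rho$-zCDP* (zero-concentrated differentially private) if inputs differing in one coordinate give $\rho$-close outputs (Bun and Steinke, 2016). A mechanism is *jointly $\rho$-zCDP* if $M(t)_{-i}$ and $M(t')_{-i}$ are $\rho$-close whenever $t$ and $t'$ differ only at $i$.

Joint $(\varepsilon,\delta)$-DP requires instead that $\Pr[M(t)_{-i}\in E]\le e^\varepsilon\Pr[M(t')_{-i}\in E]+\delta$ for every event $E$. For $\varepsilon\le1$ and $0<\delta\le1/e$, it follows from joint $\rho$-zCDP with $\rho=\varepsilon^2/(16\ln(1/\delta))$.

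**Strategy tables.** A *table* is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of maps $\sigma_i:\mathcal T\to A$, and $\sigma(t)\triangleq(\sigma_i(t_i))_i$. A *$\rho$-table mechanism* draws $\sigma$ from a $\rho$-zCDP map of $t$ and recommends $\sigma(t)$. It is jointly $\rho$-zCDP, since $\sigma(t)_{-i}$ is a function of $\sigma$ and $t_{-i}$.

**Additional notation.** We write
$$b\triangleq\ln(n|\mathcal T|),\qquad\kappa\triangleq\ln k,\qquad R\triangleq\lceil\log_2(1+b/\kappa)\rceil.$$
Entropy $H$ and mutual information $I$ are measured in nats. Lipschitz constants refer to the unnormalized Hamming distance.

## 4 Equilibria from Private Announcements

We begin with a method that works for any prior on $t$. It rests on the following notion.

**Definition 1 (Probes and saturation).** Let $V$ and $X$ be random variables with finite ranges, with $X\in\mathcal X^n$ for a finite set $\mathcal X$. A *$\rho'$-probe of $X$ given $V$* is a finite-valued variable $Z$ drawn, with fresh randomness, from a kernel $K(\cdot\mid V,X)$ such that $x\mapsto K(\cdot\mid v,x)$ is $\rho'$-zCDP on all of $\mathcal X^n$ for every $v$. We call $X$ *$C$-saturated given $V$* if, for every $\rho'\ge0$ and every $\rho'$-probe $Z$,
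$$I(Z;X\mid V)\le C\rho'+n^{-2}.$$

The method has two steps. First, with $C=nb/\rho$, it chooses a cost $\rho'$ and a $\rho'$-probe $W$ of $t$ that nearly maximize
$$I(W;t)-C\rho'.\tag{1}$$
A constant announcement has value zero and $H(t)\le nb$, so we may take $\rho'\le\rho$. Near-optimality also implies that $t$ is $C$-saturated given $W$, because a more efficient probe could be appended to $W$.

Second, the method publishes a *forecast equilibrium* $\sigma^W$. In this table, every type of every player approximately best responds to $\sigma^W(\tilde t)$, where $\tilde t$ is a fresh draw from the posterior given $W$.

### 4.1 Theoretical Guarantees

A forecast equilibrium controls regret only on average over the posterior. The difficulty is to control it at the realized profile, for a utility function that is itself correlated with that profile.

**Theorem 1 (Private Nash equilibria).** For every $\lambda$-large game and every $\rho\in(0,1]$, there is a $\rho$-table mechanism $M$ with
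$$\mathrm{err}_\infty(M)\le20\,\lambda\sqrt{\frac{n\,b\,(b+\kappa)}{\rho}}.$$

Appendix C contains the proof. Its main ingredient is the following lemma.

**Lemma 1 (Saturation implies concentration).** Let $X$ be $C$-saturated given $V$, with $C>0$. Let $f_{v,y}:\mathcal X^n\to\mathbb R$ be $1$-Lipschitz functions, indexed by the values $v$ of $V$ and by $y$ in a finite set $\mathcal Y$. Put $\bar f_{v,y}\triangleq f_{v,y}-\mathbb E[f_{v,y}(X)\mid V=v]$. Then every $\mathcal Y$-valued variable $Y$, jointly distributed with $(V,X)$ in any way, satisfies
$$\mathbb E\,\bar f_{V,Y}(X)\le8\sqrt{C\,I(Y;X\mid V)}+2.$$

*Sketch of the proof.* Suppose that $Y$ selects a function using $L$ nats of information about $X$. Replace this selection by the exponential mechanism with inverse temperature $\theta$, using the law of $Y$ as base measure. The expected value drops by at most $L/\theta$. The new selection is a $2\theta^2$-probe, so it uses only about $2C\theta^2$ nats. With $\theta$ of order $\sqrt{L/C}$, the information falls by a factor of four at a loss of order $\sqrt{CL}$. Repeating this step gives a geometric series. The full proof is in Appendix B.

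**Why is the bound linear in $b$?** One factor $\sqrt b$ comes from $C$, since the announcement may have to learn $nb$ nats. The other comes from $I(Y;X\mid V)$. The function that measures regret is indexed by a player, her type and a deviation, and this index can carry $b+\kappa$ nats. For fixed $k$ and $\lambda=1/n$, Theorem 1 is therefore useful only when $b=o(\sqrt n)$.

## 5 Announcements with an Individual Information Term

We now remove the second factor $\sqrt b$, up to a logarithm.

### 5.1 The Modified Announcement

For the criterion $\mathrm{err}$, the minimax theorem produces a joint prior on the profile $t$ and a distinguished player $J$. Let $S\triangleq(J,t_J)$ and $C_0\triangleq2nb/\rho$. We replace (1) by
$$I(W;t)+n\,I(W;S)-C_0\rho'.\tag{2}$$
Both information terms are at most $nb$, so the privacy cost is again at most $\rho$. The forecast equilibrium is chosen as before.

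**Why does the second term help?** Large regret for player $J$ means that her type predicts an unusual feature of the action profile. A probe that detects this feature then reveals information about her type. The action profile has entropy at most $n\kappa$, however long the types are, so the privacy cost of such a probe is limited. Near-optimality in (2) says that no probe of limited cost can reveal much about $S$.

We do not know in advance how unusual the feature is. The proof therefore uses $R$ nested probes with geometrically decreasing saturation levels. They appear only in the analysis and are never released.

### 5.2 Theoretical Guarantees

**Theorem 2 (Square-root dependence on the type length).** For every $\lambda$-large game and every $\rho\in(0,1]$, there is a $\rho$-table mechanism $M$ with
$$\mathrm{err}(M)\le\alpha(\rho)\triangleq110\,\lambda\sqrt{\frac{R\,n\,b\,\kappa}{\rho}}.$$

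One further round of noisy responses turns this into a guarantee for all players at once.

**Corollary 1 (Maximum regret with long types).** Under the same conditions, there is a jointly $2\rho$-zCDP mechanism $M'$ with
$$\mathrm{err}_\infty(M')\le5\sqrt{\lambda n\,\alpha(\rho)}+4\lambda\sqrt{2n/\rho}\,\big(1+\ln(nk)\big).$$
For $\lambda=O(1/n)$ and fixed $k$ and $\rho$, this tends to zero whenever $\ln|\mathcal T|=o(n/\ln n)$.

Both results are proved in Appendix D.

**Infinite type spaces.** Suppose a finite set $\mathcal T_\xi$ of types approximates the utility function of every type of every player within $\xi$ in supremum norm. Rounding each report to $\mathcal T_\xi$ preserves privacy and adds at most $2\xi$ to each regret. The bounds above then hold with $|\mathcal T_\xi|$ in place of $|\mathcal T|$. For utilities that are $L$-Lipschitz in a parameter from a $p$-dimensional unit ball, one can take $\ln|\mathcal T_\xi|\le p\ln(1+2L/\xi)$.

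### 5.3 Weak Mediators

In the mediated game, a player may opt out or report any type, and may then play any function of her recommendation. *Good behavior* means reporting truthfully and following the recommendation. It is an $\eta$-approximate ex-post Nash equilibrium if, at every type profile, no unilateral deviation gains more than $\eta$ in expectation. The reduction of Rogers and Roth (2014) gives the following consequence of Theorem 2.

**Corollary 2 (Weak mediators).** Every $\lambda$-large game with a finite type space has a weak mediator for which good behavior is an $\eta$-approximate ex-post Nash equilibrium, with
$$\eta=111\,\big(\lambda^2R\,n\,b\,\kappa\big)^{1/4}.$$
Under good behavior, each player's expected ex-post regret is also at most $\eta$.

For $\lambda=O(1/n)$ and polynomially many types and actions, this is $\eta=\widetilde O(n^{-1/4})$.

## 6 Lower Bounds

The games below have exact pure equilibria at every type profile, so their error is due to privacy alone.

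**Theorem 3 (Lower bounds).** There is an absolute constant $c>0$ with the following property. Fix $n$, $k$, $|\mathcal T|$ and $\lambda$, and put $q\triangleq\min\{|\mathcal T|,k\}$.

(i) If $\rho\le1/600$ and $\ln q\,\ln k\le\rho n$, there is a $\lambda$-large game in which every jointly $\rho$-zCDP mechanism has
$$\mathrm{err}(M)\ge c\min\Big\{1,\ \lambda\sqrt{n\ln q\,\ln k/\rho}\Big\}.$$

(ii) If $n\ge1200$, $0<\varepsilon\le1/200$ and $0\le\delta\le n^{-2}$, there is a $\lambda$-large game in which every jointly $(\varepsilon,\delta)$-DP mechanism has
$$\mathrm{err}(M)\ge c\min\Big\{1,\ \lambda n,\ \lambda\sqrt{n\ln k\,\ln(1/\delta)/\varepsilon}\Big\},$$
with the convention $\ln(1/0)=\infty$.

The proof is in Appendix E. When $n\le|\mathcal T|\le k$, we have $b\le2\ln|\mathcal T|$ and $b+\kappa\le3\kappa$. Theorems 1 and 3 then give the minimax rate.

**Corollary 3 (Minimax error).** Let $n\le|\mathcal T|\le k$, $\rho\le1/600$ and $\ln|\mathcal T|\ln k\le\rho n$. In the worst case over $\lambda$-large games, the smallest error of a jointly $\rho$-zCDP mechanism is
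$$\Theta\left(\min\left\{1,\ \lambda\sqrt{\frac{n\ln|\mathcal T|\,\ln k}{\rho}}\right\}\right)$$
for both $\mathrm{err}$ and $\mathrm{err}_\infty$.

**The trivial regime.** Letting each player best respond to a fixed public profile is perfectly private and has error at most $\min\{1,2\lambda n\}$. The condition $\ln|\mathcal T|\ln k\le\rho n$ excludes only the range where the rate above exceeds this order. By Theorem 3(ii), the trivial mechanism is already optimal up to a constant when $\delta=0$ and $\varepsilon$ is small, even with two types and two actions.

## 7 Conclusion

We have shown that small influence suffices for private Nash equilibrium computation when the type space is finite and not too large. No potential function, monotonicity or low-dimensional aggregator is needed. The proof chooses a public announcement by a penalized information criterion and derives concentration from its near-optimality. Under concentrated privacy, the resulting error is optimal up to a constant for $n\le|\mathcal T|\le k$.

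Two gaps remain. When $\ln|\mathcal T|$ is much larger than $\ln k$, our lower bound stops growing with the type length, while the upper bound does not. Under $(\varepsilon,\delta)$-privacy, our bounds differ by a factor of order $\sqrt{Rb/\varepsilon}$.

## A Notation and Standard Facts

| Symbol | Meaning |
|---|---|
| $b,\ \kappa,\ R$ | $\ln(n\lvert\mathcal T\rvert)$, $\ln k$, $\lceil\log_2(1+b/\kappa)\rceil$ |
| $W,\ \sigma^W$ | Public announcement and its forecast equilibrium |
| $X$ | Probed variable; in Appendices C and D, the profile $\sigma^W(t)$ |
| $J,\ S$ | Distinguished player, and the pair $(J,t_J)$ |
| $Y$ | Random index of a Lipschitz function |
| $Z_r,\ V_r,\ C_r$ | Probe, history and saturation level at scale $r$ |

Our standing assumptions give $b\ge\ln4$ and $\kappa\ge\ln2$. We use the following facts. The statements about zCDP are from Bun and Steinke (2016).

- **(F1) Composition.** Post-processing preserves $\rho$-closeness. If two random pairs have $\rho$-close first components, and their second components are $\rho'$-close conditionally on each value of the first, then the pairs are $(\rho+\rho')$-close.
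- **(F2) Exponential mechanism.** For a fixed distribution $p$ and $1$-Lipschitz functions $f_z$, the kernel $K(z\mid x)\propto p(z)e^{\theta f_z(x)}$ is $2\theta$-DP (McSherry and Talwar, 2007), hence $2\theta^2$-zCDP.
- **(F3) Group privacy.** For inputs differing in at most $g$ coordinates, a $\rho$-zCDP map has KL divergence at most $\rho g^2$. An $(\varepsilon,\delta)$-DP map satisfies the DP inequality with parameters $(g\varepsilon,\ ge^{g\varepsilon}\delta)$.
- **(F4) Convexity.** On a finite set, the pairs of $\rho$-close distributions form a closed convex set. This holds because $(p,p')\mapsto\sum_zp(z)^\gamma p'(z)^{1-\gamma}$ is convex and lower semicontinuous for $\gamma>1$.
- **(F5) Variational formula.** We have $\mathbb E_{p'}h-\mathrm{KL}(p'\Vert p)\le\ln\mathbb E_pe^h$, with equality for $p'\propto pe^h$.

## B Analysis of Saturated Distributions

### B.1 Existence of Saturating Probes

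**Lemma 2 (Penalized announcement).** Let $V,X,S$ be random variables with finite ranges, with $X\in\mathcal X^n$. Let $m\ge0$ and $C>0$. There are $\rho'\ge0$ and a $\rho'$-probe $Z$ of $X$ given $V$ such that
$$C\rho'\le I(Z;X\mid V)+m\,I(Z;S\mid V),$$
and such that every $\rho''$-probe $Z'$ of $X$ given $(V,Z)$ satisfies
$$I(Z';X\mid V,Z)+m\,I(Z';S\mid V,Z)\le C\rho''+n^{-2}.$$

*Proof.* For a $\rho'$-probe $Z$, let
$$\Psi(Z,\rho')\triangleq I(Z;X\mid V)+mI(Z;S\mid V)-C\rho'.$$
The supremum $\Psi^\star$ is at most $H(X)+mH(S)$. A constant probe with $\rho'=0$ has value zero. We can therefore choose a pair with $\Psi(Z,\rho')\ge\max\{0,\Psi^\star-n^{-2}\}$, which gives the first claim.

By (F1), $(Z,Z')$ is a $(\rho'+\rho'')$-probe of $X$ given $V$. Hence
$$\Psi\big((Z,Z'),\rho'+\rho''\big)-\Psi(Z,\rho')\le n^{-2}.$$
The chain rule for mutual information turns this into the second claim. ∎

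### B.2 Proof of Lemma 1

Fix the law of $(V,X)$ and the functions $f_{v,y}$. For $L\ge0$, define
$$D(L)\triangleq\sup\big\{\mathbb E\,\bar f_{V,Y}(X):\ I(Y;X\mid V)\le L\big\},$$
where the supremum is over all conditional laws of $Y\in\mathcal Y$ given $(V,X)$.

**Step 1: Small information.** A $1$-Lipschitz function on $\mathcal X^n$ has oscillation at most $n$. Thus $\mathbb E[\bar f_{v,y}(X)\mid V=v,Y=y]$ is at most $n$ times the total variation distance between the laws of $X$ given $(v,y)$ and given $v$. Pinsker's and Jensen's inequalities give $D(L)\le n\sqrt{L/2}$. In particular,
$$D(L)\le2\qquad\text{for }L\le8n^{-2}.\tag{3}$$

**Step 2: Replacing the selection by a probe.** Let $L>8n^{-2}$ and $I(Y;X\mid V)\le L$. Write $p(\cdot\mid v)$ for the law of $Y$ given $V=v$, and set $\theta\triangleq\sqrt{L/(16C)}$. Draw $Z\in\mathcal Y$ from
$$K(z\mid v,x)\triangleq\frac{p(z\mid v)\,e^{\theta\bar f_{v,z}(x)}}{N(v,x)},\qquad N(v,x)\triangleq\sum_zp(z\mid v)\,e^{\theta\bar f_{v,z}(x)}.$$
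Apply (F5) conditionally on $(V,X)$, first to the law of $Y$ and then to the law of $Z$. After averaging,
$$\theta\,\mathbb E\,\bar f_{V,Y}(X)-I(Y;X\mid V)\le\mathbb E\ln N(V,X)=\theta\,\mathbb E\,\bar f_{V,Z}(X)-\mathbb E\,\mathrm{KL}\big(K(\cdot\mid V,X)\,\Vert\,p(\cdot\mid V)\big).$$
Dropping the last term gives
$$\mathbb E\,\bar f_{V,Y}(X)\le\mathbb E\,\bar f_{V,Z}(X)+4\sqrt{CL}.$$

**Step 3: Recursion.** By (F2), $Z$ is a $2\theta^2$-probe. Saturation yields
$$I(Z;X\mid V)\le2C\theta^2+n^{-2}=L/8+n^{-2}\le L/4.$$
Therefore $D(L)\le D(L/4)+4\sqrt{CL}$ for $L>8n^{-2}$. Iterating until (3) applies,
$$D(L)\le4\sqrt{CL}\sum_{j\ge0}2^{-j}+2=8\sqrt{CL}+2.\qquad∎$$

## C Equilibria from Private Announcements

### C.1 Forecast Equilibria and Removal of the Prior

**Lemma 3 (Forecast equilibria).** Let $\alpha_0\triangleq2\lambda\sqrt{n(b+\kappa)}$. For every distribution $\nu$ on $\mathcal T^n$, there is a table $\sigma$ such that, for all $i$, $s\in\mathcal T$ and $c\in A$,
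$$\mathbb E_{\tilde t\sim\nu}\Big[u_i\big(s;c,\sigma(\tilde t)_{-i}\big)-u_i\big(s;\sigma_i(s),\sigma(\tilde t)_{-i}\big)\Big]\le\alpha_0.$$

*Proof.* Consider the finite game with one agent for each pair $(i,s)$. Its pure profiles are the tables, and agent $(i,s)$ playing $c$ receives
$$U_{i,s,c}(\sigma_{-i})\triangleq\mathbb E_{\tilde t\sim\nu}\,u_i\big(s;c,\sigma(\tilde t)_{-i}\big).$$
This expectation is not conditioned on $\tilde t_i=s$. Take a mixed Nash equilibrium of this game and sample all agents' actions independently.

The maps $\sigma_1,\dots,\sigma_n$ are then independent. Replacing one entire map $\sigma_j$ changes only one coordinate of $\sigma(\tilde t)$, so it changes $U_{i,s,c}$ by at most $\lambda$. McDiarmid's inequality gives
$$\Pr\big[|U_{i,s,c}-\mathbb EU_{i,s,c}|>h\big]\le2e^{-2h^2/(n\lambda^2)}.$$
Set $h=\lambda\sqrt{n\ln(4n|\mathcal T|k)/2}$. With probability at least $1/2$, all $n|\mathcal T|k$ deviations are at most $h$.

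Almost surely, each sampled action $\sigma_i(s)$ maximizes $c\mapsto\mathbb EU_{i,s,c}$. Hence some table satisfies the claim with $2h$ on the right. Finally, $\ln(4n|\mathcal T|k)\le2b+\kappa$ gives $2h\le\alpha_0$. ∎

**Lemma 4 (Minimax reduction).** Let $\mathcal L(t,j,\sigma)$ be a real-valued loss, where $j$ ranges over a finite set. Suppose that, for every joint prior on $(t,j)$, some $\rho$-zCDP map from $t$ to tables has expected loss at most $\alpha$. Then a single $\rho$-zCDP map has expected loss at most $\alpha$ for every $(t,j)$.

*Proof.* There are finitely many type profiles and tables. By (F4), the $\rho$-zCDP kernels form a compact convex set. The expected loss is bilinear in the kernel and the prior, so the minimax theorem applies. ∎

### C.2 Regret as a Lipschitz Function

The following construction is used for both upper bounds. Fix a prior, and let $W$ be a probe of $t$ with cost at most $\rho$ such that $t$ is $C$-saturated given $W$. For each value $w$, apply Lemma 3 to the posterior given $W=w$, and call the resulting table $\sigma^w$. The map $t\mapsto\sigma^W$ is $\rho$-zCDP by post-processing. Put $X\triangleq\sigma^W(t)$.

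For fixed $w$, changing one coordinate of $t$ changes at most one coordinate of $\sigma^w(t)$. Thus every $\rho'$-probe $Z$ of $X$ given $W$ is also a $\rho'$-probe of $t$ given $W$. Since $I(Z;X\mid W)\le I(Z;t\mid W)$, the profile $X$ is $C$-saturated given $W$.

For $y=(i,s,c)$, define
$$f_{w,y}(x)\triangleq\frac{u_i(s;c,x_{-i})-u_i\big(s;\sigma^w_i(s),x_{-i}\big)}{2\lambda}.$$
There are $e^{b+\kappa}$ indices $y$, and each function is $1$-Lipschitz. By Lemma 3 and the definition of regret,
$$\mathbb E[f_{w,y}(X)\mid W=w]\le\sqrt{n(b+\kappa)},\qquad\mathrm{Reg}_i(t,X)=2\lambda\max_cf_{W,(i,t_i,c)}(X).\tag{4}$$

### C.3 Proof of Theorem 1

Fix a prior on $t$. Apply Lemma 2 to $t$, with no conditioning, $m=0$ and $C=nb/\rho$. The resulting announcement $W$ has cost at most $H(t)/C\le\rho$, and $t$ is $C$-saturated given $W$.

Use the construction of Appendix C.2. Let $Y=(i,t_i,c)$, where $(i,c)$ maximizes $f_{W,(i,t_i,c)}(X)$. Then $I(Y;X\mid W)\le b+\kappa$. By (4) and Lemma 1,
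$$\mathbb E\max_i\mathrm{Reg}_i(t,X)\le2\lambda\Big(\sqrt{n(b+\kappa)}+8\sqrt{nb(b+\kappa)/\rho}+2\Big).$$
Since $b\ge1$, $\rho\le1$ and $nb(b+\kappa)\ge4$, the right side is at most $20\lambda\sqrt{nb(b+\kappa)/\rho}$. Lemma 4 removes the prior. ∎

## D Announcements with an Individual Information Term

### D.1 Proof of Theorem 2

By Lemma 4, it suffices to fix a joint prior on $(t,J)$ and bound $\mathbb E\,\mathrm{Reg}_J$. Recall that $S=(J,t_J)$, so $H(S)\le b$.

**Step 1: The announcement.** Apply Lemma 2 to $t$ and $S$, with no conditioning, $m=n$ and $C=C_0=2nb/\rho$. The announcement $W$ has cost at most $(H(t)+nH(S))/C_0\le\rho$. Every $\rho'$-probe $Z$ of $t$ given $W$ satisfies
$$I(Z;t\mid W)+n\,I(Z;S\mid W)\le C_0\rho'+n^{-2}.\tag{5}$$
Construct $\sigma^W$, $X$ and $f_{w,y}$ as in Appendix C.2. Then $X$ is $C_0$-saturated given $W$.

**Step 2: Nested probes.** Put $V_0\triangleq W$ and $C_r\triangleq2^{-r}C_0$. For $r=1,\dots,R$, apply Lemma 2 to $X$ given $V_{r-1}$, with $m=0$ and $C=C_r$. This gives a $\rho_r$-probe $Z_r$ such that $X$ is $C_r$-saturated given $V_r\triangleq(V_{r-1},Z_r)$. By the first claim of that lemma and the chain rule,
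$$\sum_{r=1}^RC_r\rho_r\le\sum_{r=1}^RI(Z_r;X\mid V_{r-1})\le H(X)\le n\kappa.\tag{6}$$

By (F1), $(Z_1,\dots,Z_r)$ is a probe of $t$ given $W$ with cost $\sum_{l\le r}\rho_l$. This cost may exceed $\rho$, which is allowed in (5). Therefore
$$I(Z_r;S\mid V_{r-1})\le I(Z_1,\dots,Z_r;S\mid W)\le\frac{C_0}{n}\sum_{l\le r}\rho_l+n^{-3}.$$

Let $c^\star$ be a best response of player $J$, with type $t_J$, to $X_{-J}$. Put $Y\triangleq(J,t_J,c^\star)$ and $L_r\triangleq I(Z_r;Y\mid V_{r-1})$. Since $H(c^\star)\le\kappa$ and $n^{-3}\le\kappa$,
$$L_r\le\frac{C_0}{n}\sum_{l\le r}\rho_l+2\kappa.$$
Using $\sum_{r\ge l}C_{r-1}\le4C_l$ and (6), we obtain
$$\sum_{r=1}^RC_{r-1}L_r\le\frac{4C_0}{n}\sum_{l=1}^RC_l\rho_l+4\kappa C_0\le8\kappa C_0.\tag{7}$$

**Step 3: Chaining.** For a fixed index $y$, let $F_r(y)\triangleq\mathbb E[f_{W,y}(X)\mid V_r]$. We evaluate this function at $y=Y$, without conditioning on $Y$. By (4),
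$$\frac{\mathrm{Reg}_J(t,X)}{2\lambda}=F_0(Y)+\sum_{r=1}^R\big(F_r(Y)-F_{r-1}(Y)\big)+\big(f_{W,Y}(X)-F_R(Y)\big),\tag{8}$$
and $F_0(Y)\le\sqrt{n(b+\kappa)}$.

To bound the $r$-th increment, draw $\widetilde X$ from the law of $X$ given $V_r$, using fresh randomness. It has three properties:

- $\mathbb E[f_{W,Y}(\widetilde X)\mid V_r,Y]=F_r(Y)$.
- $(V_{r-1},\widetilde X)$ has the same law as $(V_{r-1},X)$. Hence $\widetilde X$ is $C_{r-1}$-saturated given $V_{r-1}$, and the conditional mean of $f_{W,y}(\widetilde X)$ given $V_{r-1}$ is $F_{r-1}(y)$.
- $I(Y;\widetilde X\mid V_{r-1})\le L_r$, by data processing.

Lemma 1 applied to $(V_{r-1},\widetilde X)$ gives
$$\mathbb E\big[F_r(Y)-F_{r-1}(Y)\big]\le8\sqrt{C_{r-1}L_r}+2.$$
For the last term of (8), we have $I(Y;X\mid V_R)\le b+\kappa\le2^R\kappa$. Lemma 1 applied to $(V_R,X)$ gives
$$\mathbb E\big[f_{W,Y}(X)-F_R(Y)\big]\le8\sqrt{\kappa C_0}+2.$$

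**Step 4: Summation.** By (7), (8) and the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\,\mathrm{Reg}_J}{2\lambda}\le\sqrt{n(b+\kappa)}+8\sqrt{8R\kappa C_0}+8\sqrt{\kappa C_0}+2(R+1).$$
Let $\Gamma\triangleq\sqrt{Rnb\kappa/\rho}$. The bounds $n\ge2$, $b\ge\ln4$ and $\kappa\ge\ln2$ imply $b+\kappa\le4b\kappa$ and $R\le2nb\kappa$. The four terms are therefore at most $2\Gamma$, $32\Gamma$, $12\Gamma$ and $6\Gamma$, respectively. Hence $\mathbb E\,\mathrm{Reg}_J\le104\lambda\Gamma\le\alpha(\rho)$. ∎

### D.2 Proof of Corollary 1

Write $\alpha=\alpha(\rho)$, and set
$$\theta\triangleq\frac1\lambda\sqrt{\frac{\rho}{2n}},\qquad h\triangleq\frac{1+\ln(nk)}{\theta},\qquad\beta\triangleq2h+\sqrt{\lambda n\alpha}.$$
Draw $a$ from the mechanism of Theorem 2. Then draw each $a'_j$ independently, with probability proportional to $e^{\theta\,\mathrm{sc}_j(c)}$, where
$$\mathrm{sc}_j(c)\triangleq u_j(t_j;c,a_{-j})+\beta\,\mathbb 1\{c=a_j\}.$$
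The mechanism $M'$ outputs $a'$.

**Privacy.** Fix $t,t'$ differing only at $i$. The two laws of $a_{-i}$ are $\rho$-close. Given $a_{-i}$, changing $a_i$ changes every other player's scores by at most $\lambda$. By (F1) and (F2), any two values of $a_i$ give laws of $a'_{-i}$ that are $2n\theta^2\lambda^2=\rho$-close. The conditional laws of $a'_{-i}$ under $t$ and $t'$ are mixtures of these laws, so they are $\rho$-close by (F4). Composition gives joint $2\rho$-zCDP.

**Accuracy.** Let $\Delta\triangleq\max_j\big(\max_c\mathrm{sc}_j(c)-\mathrm{sc}_j(a'_j)\big)$. A union bound gives $\Pr[\Delta>x]\le nke^{-\theta x}$, so $\mathbb E\Delta\le h$.

If $\mathrm{Reg}_j(t,a)\le\beta/2$, player $j$ changes her action with probability at most $ke^{-\theta\beta/2}\le1/n$. By Markov's inequality, the number $N$ of changes therefore satisfies $\mathbb EN\le2n\alpha/\beta+1$.

Each new action has regret at most $\beta+\Delta$ against $a_{-j}$, and hence at most $\beta+\Delta+2\lambda N$ against $a'_{-j}$. Since $h\ge2\lambda$,
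$$\mathbb E\max_j\mathrm{Reg}_j(t,a')\le\beta+h+\frac{4\lambda n\alpha}{\beta}+2\lambda\le4h+5\sqrt{\lambda n\alpha}.\qquad∎$$

### D.3 Proof of Corollary 2

Let $\Lambda\triangleq\lambda\sqrt{Rnb\kappa}$. The claim is trivial for $\Lambda>1$. Otherwise, run the mechanism of Theorem 2 with $\rho=\Lambda$, treating an opt-out as a report of a fixed default type.

Fix the true profile $t$ and a player $i$, and let $t'$ be the profile that the mediator uses after her deviation. Put $B(a_{-i})\triangleq\max_cu_i(t_i;c,a_{-i})\in[0,1]$. Whatever she does with her recommendation, her expected utility is at most $\mathbb E\,B(M(t')_{-i})$.

By (F3) and Pinsker's inequality, the laws of $M(t)_{-i}$ and $M(t')_{-i}$ are within total variation distance $\sqrt{\rho/2}$. Thus
$$\mathbb E\,B(M(t')_{-i})\le\mathbb E\,B(M(t)_{-i})+\sqrt{\rho/2}\le\mathbb E\,u_i(t_i;M(t))+\alpha(\rho)+\sqrt{\rho/2}.$$
Her gain is at most $110\sqrt\Lambda+\sqrt{\Lambda/2}\le111\sqrt\Lambda$. ∎

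## E Proof of the Lower Bounds

### E.1 The Game

Recall that $q=\min\{|\mathcal T|,k\}$. Fix positive integers $g,\ell,P$ with
$$2^\ell\le k,\qquad P\le\tfrac g6\log_2q,\qquad P\le g\ell,\qquad2g\ell\le n.\tag{9}$$
Let $D$ be the largest power of two with $2g\ell D\le n$, so that $g\ell D>n/4$. Let $\mathsf H$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$. Set
$$\tau\triangleq\min\Big\{\frac12,\ \frac{\lambda g\ell\sqrt D}{8}\Big\}\ \ge\ \min\Big\{\frac12,\ \frac{\lambda\sqrt{ng\ell}}{16}\Big\}.\tag{10}$$

**A code with a Lipschitz decoder.** Identify $[q]$ with a subset of both $\mathcal T$ and $A$. A Hamming ball of radius $g/4$ in $[q]^g$ has at most $2^{0.82g}(q-1)^{g/4}\le q^{5g/6}$ points. Greedy packing therefore gives a map $\mathrm{Enc}:\{\pm1\}^P\to[q]^g$ whose codewords are at pairwise distance at least $g/4$.

For each $p\in[P]$, the function $\mathrm{Enc}(x)\mapsto x_p$ is $(8/g)$-Lipschitz on the code. By McShane's extension theorem and clipping, it extends to an $(8/g)$-Lipschitz function $\phi_p:A^g\to[-1,1]$.

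**Senders.** There are $\ell D$ blocks of $g$ players each, indexed by $(s,d)\in[\ell]\times[D]$. A sender with a type in $[q]$ has utility $1$ if her action equals her type, and $0$ otherwise. Her other types have constant utility. Write $a^{s,d}\in A^g$ for the actions in block $(s,d)$, and define
$$z_{p,s,r}(a)\triangleq\sum_{d=1}^D\mathsf H_{r,d}\,\phi_p(a^{s,d}).$$

**Receivers.** There are $PD$ players, indexed by $(p,r)\in[P]\times[D]$. Through a fixed surjection $A\to\{\pm1\}^\ell$, the action of receiver $(p,r)$ specifies signs $(y_{p,s,r})_{s\in[\ell]}$. Let $\psi$ denote clipping to $[-1,1]$. Whatever her type, her utility is
$$\frac12+\frac\tau\ell\sum_{s=1}^\ell y_{p,s,r}\,\psi\big(z_{p,s,r}(a)\big).$$

By (9), there are at most $n/2$ senders and at most $n/2$ receivers. The remaining players have constant utility. One sender affects only one term of the sum, and changes its argument by at most $8/(g\sqrt D)$. The game is therefore $\lambda$-large. It has an exact pure equilibrium, in which senders play dominant actions and receivers best respond.

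### E.2 Accuracy Implies Reconstruction

Draw independent uniform messages $x^{s,d}\in\{\pm1\}^P$, and give block $(s,d)$ the types $\mathrm{Enc}(x^{s,d})$. Fix all other types. From the receivers' recommendations, define
$$\hat x^{s,d}_p\triangleq\sum_r\mathsf H_{r,d}\,y_{p,s,r},\qquad G_{s,d}\triangleq\frac12\langle x^{s,d},\hat x^{s,d}\rangle-\frac18\|\hat x^{s,d}\|_2^2.$$

**Lemma 5 (Reconstruction).** If $\mathrm{err}(M)\le10^{-8}\tau$, then $\mathbb E\,G_{s,d}\ge P/8$ for some block $(s,d)$.

*Proof.* Write $\alpha=\mathrm{err}(M)$ and $z^\star_{p,s,r}\triangleq\sum_d\mathsf H_{r,d}\,x^{s,d}_p$. Let $\overline{\mathbb E}$ denote expectation combined with a uniform average over $(p,s,r)$.

A sender's action differs from her type with probability at most $\alpha$. Hence $\mathbb E|\phi_p(a^{s,d})-x^{s,d}_p|\le8\alpha$. This difference is at most $2$ in absolute value and $\mathsf H$ is orthogonal, so
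$$\overline{\mathbb E}(z-z^\star)^2\le16\alpha.$$

A receiver's regret equals $(2\tau/\ell)\sum_s(-y\,\psi(z))_+$, where $(\cdot)_+$ is the positive part. Therefore $w\triangleq(-y\,\psi(z^\star))_+\in[0,1]$ satisfies
$$\overline{\mathbb E}\,w\le\frac{\alpha}{2\tau}+4\sqrt\alpha\le3\cdot10^{-4}.$$

We have $\mathbb E(z^\star)^2=1$ and $\mathbb E(z^\star)^4\le3$, so Hölder's inequality gives $\mathbb E|z^\star|\ge1/\sqrt3$. Also $yz^\star=|z^\star|-2\max\{1,|z^\star|\}\,w$. By the Cauchy–Schwarz inequality,
$$\overline{\mathbb E}\,yz^\star\ge\frac1{\sqrt3}-2\sqrt{2\,\overline{\mathbb E}\,w}\ge\frac12.$$

Orthogonality gives
$$\sum_{s,d}\langle x^{s,d},\hat x^{s,d}\rangle=\sum_{p,s,r}y_{p,s,r}\,z^\star_{p,s,r},\qquad\sum_{s,d}\|\hat x^{s,d}\|_2^2=P\ell D.$$
Thus $\sum_{s,d}\mathbb E\,G_{s,d}\ge P\ell D/8$, and the claim follows by averaging over the $\ell D$ blocks. ∎

### E.3 Proof of Theorem 3

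Suppose that $\mathrm{err}(M)\le10^{-8}\tau$, and let $G=G_{s,d}$ be given by Lemma 5. Replace the message of block $(s,d)$ by an independent copy and run $M$ on the resulting types. Let $G'$ be the same statistic, computed from this new output and the *original* message.

The original message is uniform and independent of the new output. Since $\cosh(u/2)\le e^{u^2/8}$ and $|u|/2-u^2/8\le1/2$ for all real $u$,
$$\mathbb E\,e^{G'}\le1\qquad\text{and}\qquad G\le P/2.\tag{11}$$

The two inputs differ in the types of at most $g$ senders. By joint privacy, the map from the senders' types to the receivers' recommendations is private in the ordinary sense, so (F3) applies to it.

**Part (i).** Take
$$\ell=\lfloor\log_2k\rfloor,\qquad g=\Big\lfloor\frac{\log_2q}{100\rho}\Big\rfloor\ge6,\qquad P=\Big\lfloor\frac{g\log_2q}{6}\Big\rfloor\ge\frac{g\log_2q}{12}.$$
The conditions (9) follow from $q\le k$ and $\ln q\ln k\le\rho n$. Apply (F5) conditionally on both inputs, and then use Jensen's inequality, (F3) and (11):
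$$\mathbb E\,G\le\rho g^2+\ln\mathbb E\,e^{G'}\le\frac{g\log_2q}{100}<\frac P8.$$
This contradicts Lemma 5, so $\mathrm{err}(M)>10^{-8}\tau$. Since $g\ell\ge\ln q\ln k/(400\rho)$, the claim follows from (10).

**Part (ii).** Take
$$g=\min\Big\{\Big\lfloor\frac{\ln(1/\delta)}{4\varepsilon}\Big\rfloor,\Big\lfloor\frac n2\Big\rfloor\Big\},\qquad\ell=\min\Big\{\lfloor\log_2k\rfloor,\Big\lfloor\frac n{2g}\Big\rfloor\Big\},\qquad P=\Big\lfloor\frac g6\Big\rfloor.$$
The conditions (9) hold, and the hypotheses give $g\ge600$ and $P/16\ge g/100$. By (F3), (11) and Markov's inequality,
$$\Pr[G>P/16]\le e^{g\varepsilon-P/16}+ge^{g\varepsilon}\delta\le e^{-3}+\frac n2\,\delta^{3/4}<\frac18.$$
Hence $\mathbb E\,G<P/16+(P/2)/8=P/8$, which again contradicts Lemma 5. Therefore $\mathrm{err}(M)>10^{-8}\tau$. Since
$$g\ell\ge\frac1{16}\min\Big\{n,\ \frac{\ln k\,\ln(1/\delta)}{\varepsilon}\Big\},$$
the claim follows from (10). ∎
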